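# A short proof of the minimax lower bound for periodic signal detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fromont and Lévy-Leduc obtained a non-asymptotic lower bound for the detection of a signal with period $k/n$, lying in a Sobolev ball, from $n$ equispaced observations in Gaussian noise with known variance. We give a short, self-contained proof of their theorem, which needs neither a prior distribution nor the second moment of a likelihood ratio. On a $D$-dimensional space of signals, in units of the noise level, the power function of any test has Laplacian at most $\sqrt{D/2}$. The theorem follows from the minimum principle on a ball of trigonometric polynomials. The constants are explicit and all integers $1\le k\le n$ are allowed. As a complement, we prove a matching upper bound for every radius of the ball, when the period, the smoothness, the radius and the variance are known.

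AMS Classification: Primary 62G10; Secondary 62G08, 62C20.
Key words and phrases: Periodic signal, minimax lower bound, power function, minimum principle.

## 1 Introduction

Suppose that one observes

$$Y_j=f\left(\frac jn\right)+\sigma\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$

where the signal $f$ is a real periodic function, $\sigma>0$ is known and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is a standard Gaussian vector. The question is how large

$$\|f\|_n^2=\frac1n\sum_{j=1}^nf^2\left(\frac jn\right)$$

must be for the signal to be detected.

Write $\mathbb P_f$ for the law of $Y=(Y_1,\dots,Y_n)$. A level $\alpha$ test of "$f=0$" is a measurable function $\Phi$ of $Y$, with values in $\{0,1\}$, such that $\mathbb P_0(\Phi=1)\le\alpha$. For a prescribed second kind error $\delta$, the minimax separation rate over a class $\mathcal S$ is

$$\tilde\rho(\mathcal S,\alpha,\delta,\sigma)=\inf_\Phi\,\inf\Big\{\rho>0,\ \sup_{f\in\mathcal S,\ \|f\|_n\ge\rho}\mathbb P_f(\Phi=0)<\delta\Big\},$$

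where $\Phi$ ranges over the level $\alpha$ tests.

The standard way to bound such a rate from below is that of Ingster (1993), put in non-asymptotic form by Baraud (2002). One places a finite-dimensional sphere or hypercube inside $\mathcal S$, draws the signal from it with random signs, and controls the second moment of the likelihood ratio of the mixture. Marteau and Sapatinas (2014) give an account of this method. Wei and Wainwright (2017) express its geometric part in terms of Bernstein widths. Kim (2026) keeps the random signs and uses Kullback–Leibler divergences to treat small error probabilities.

For periodic Sobolev balls in model (1), the lower bound is Theorem 1 of Fromont and Lévy-Leduc (2006); we refer throughout to the preprint version of their paper. Their proof, the only one we know, applies Ingster's method to periodized smooth bumps. The design does not meet all the bumps in the same way, so the second moment has to be computed with unequal weights. These weights are then controlled by two-sided estimates of Riemann sums, which require sufficiently many design points under each bump.

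The main purpose of this note is to replace both the probabilistic and the analytic part of that proof. In place of the mixture, we differentiate the power function twice and use the fact that the Laplacian is nonnegative at an interior minimum. This works on any linear space of signals and depends only on its dimension. We may therefore use trigonometric polynomials, for which the Riemann sums can be computed exactly.

The reduction to an inscribed sphere comes from the works above, and the facts we use about trigonometric polynomials are classical. The differential argument also has precedents. Bounding higher derivatives of an expectation by the Cauchy–Schwarz inequality goes back to Bhattacharyya (1946), and our bound on the Laplacian is a standard smoothing estimate for the heat kernel. Hodges and Lehmann (1951) derive minimax results in estimation from differential inequalities. The Laplacian of the power function at the null hypothesis serves as a criterion of local optimality in SenGupta and Vermeire (1986). We are not aware of an earlier use of the minimum principle to bound a separation rate.

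A second purpose is to show that the lower bound has the right order for every radius of the Sobolev ball, once constant signals are taken into account. This part is not needed for the proof of the theorem. We do not revisit the adaptive tests of Fromont and Lévy-Leduc.

Section 2 contains the statements. The theorem is proved in Section 3.1 and the upper bound in Section 3.2.

## 2 Minimax separation rates over periodic Sobolev balls

From now on, we fix integers $1\le k\le n$ and $s\ge1$, a radius $R>0$, and levels $\alpha\in\,]0,1[$ and $\delta\in\,]0,1-\alpha[$. We set $\eta=1-\alpha-\delta$ and

$$\mathcal S_k(s,R)=\Big\{f\in\mathcal C^s(\mathbb R),\ f(\cdot+k/n)=f,\ \|f^{(s)}\|_{2,k/n}\le R\Big\},\qquad \|g\|_{2,k/n}^2=\frac nk\int_0^{k/n}g^2(x)\,dx.$$

Signals on $[0,1]$ are thus identified with their periodic extensions. For $k=n$, periodicity includes the agreement at $0$ and $1$ of the derivatives up to order $s$. For a set $\mathcal B$ of signals, let

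$$\beta(\mathcal B)=\inf_\Phi\sup_{f\in\mathcal B}\mathbb P_f(\Phi=0),$$

with $\Phi$ again ranging over the level $\alpha$ tests.

### 2.1 Lower bound

**Theorem 1.** *Define $\rho_k(s,R)>0$ by*

$$\rho_k^2(s,R)=\frac1{2\pi^{2s}}\max_{D\in\{1,\dots,k\}}\left(\frac{\eta\sqrt D\,\sigma^2}{n}\wedge R^2D^{-2s}\left(\frac kn\right)^{2s}\right).$$

*For every level $\alpha$ test $\Phi$, there is $f\in\mathcal S_k(s,R)$ with $\|f\|_n=\rho_k(s,R)$ and $\mathbb P_f(\Phi=0)\ge\delta$. In particular,*

$$\beta\big(\{f\in\mathcal S_k(s,R),\ \|f\|_n^2\ge\rho_k^2(s,R)\}\big)\ge\delta.$$

**Comments:**
Fromont and Lévy-Leduc state the last inequality with some constant $c(s)>0$ in front, with $D\le\kappa k$, and for $\kappa^{-1}\le k\le n/2$, where $\kappa\in\,]0,1]$ is some absolute constant. Theorem 1 is their statement with $\kappa=1$ and $c(s)=1/(2\pi^{2s})$, and without the condition $k\le n/2$.

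To make the bound explicit, put

$$d_0=\left(\frac{nR^2}{\sigma^2}\left(\frac kn\right)^{2s}\right)^{\frac2{4s+1}},\qquad d=1\vee(d_0\wedge k).$$

Then

$$\frac{\sqrt D\,\sigma^2}{n}\le R^2D^{-2s}\left(\frac kn\right)^{2s}\ \text{ if } D\le d_0,\quad\text{and the reverse inequality holds if } D\ge d_0. \tag{2}$$

The order of the squared separation rate will be

$$\frac{\sqrt d\,\sigma^2}{n}=\frac{\sigma^2}n\vee\left(R^{\frac2{4s+1}}\left(\frac kn\right)^{\frac{2s}{4s+1}}\left(\frac{\sigma^2}n\right)^{\frac{4s}{4s+1}}\wedge\frac{\sqrt k\,\sigma^2}n\right). \tag{3}$$

**Corollary 1.** *One has*

$$\tilde\rho^2(\mathcal S_k(s,R),\alpha,\delta,\sigma)\ge\frac{\eta}{2\sqrt2\,\pi^{2s}}\,\frac{\sqrt d\,\sigma^2}n.$$

*Proof:* Theorem 1 gives $\tilde\rho\ge\rho_k(s,R)$. If $d_0\ge1$, take $D=\lfloor d\rfloor$, which satisfies $d/2\le D\le d_0\wedge k$, and use (2). If $d_0<1$, then $d=1$. The constant functions belong to $\mathcal S_k(s,R)$, and Lemma 1 below, applied to this one-dimensional space, gives $\tilde\rho^2\ge\eta\sigma^2/n$. ∎

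### 2.2 Upper bound

The Fourier basis with period $k/n$ is given by $\varphi_1=1$ and, for $p\ge1$,

$$\varphi_{2p}(x)=\sqrt2\cos(2\pi pnx/k),\qquad\varphi_{2p+1}(x)=\sqrt2\sin(2\pi pnx/k).$$

It is orthonormal for $\|\cdot\|_{2,k/n}$. Let $V_D$ be the span of $\varphi_1,\dots,\varphi_D$. We write $\bar f=(f(1/n),\dots,f(1))$, we denote Euclidean norms by $|\cdot|$, and we let $\Pi_D$ be the orthogonal projection of $\mathbb R^n$ onto $\{\bar f,\ f\in V_D\}$.

**Proposition 1.** *Let $D=\lceil d\rceil$ and $K=\sqrt{8/\alpha}+24/\delta$. Let $\Phi^*$ be the test which rejects when $|\Pi_DY|^2/\sigma^2$ exceeds the $(1-\alpha)$ quantile of the $\chi^2_D$ law. Then $\Phi^*$ has level $\alpha$, and*

$$\mathbb P_f(\Phi^*=0)\le 24/K<\delta$$

*for every $f\in\mathcal S_k(s,R)$ such that $\|f\|_n^2\ge\sqrt2\,(K+1)\sqrt d\,\sigma^2/n$.*

**Comments:**
This test, which depends on $k$, $s$, $R$ and $\sigma$, is the one in Proposition 1 of Fromont and Lévy-Leduc. Their bound has an additional term $R^2k/n^{2s}$, and they identify the rate for $R$ in a specified interval. Corollary 1 and Proposition 1 show that $\tilde\rho^2(\mathcal S_k(s,R),\alpha,\delta,\sigma)$ is of the order of (3) for all $R>0$ and $1\le k\le n$, with constants depending only on $s$, $\alpha$ and $\delta$.

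## 3 Proofs

### 3.1 Proof of Theorem 1

We show that every test fails somewhere on each small sphere of a linear space. We then check that the relevant sphere of $V_D$ lies in the Sobolev ball.

- **The power of a test on a linear space**

**Lemma 1.** *Let $V$ be a linear space of functions, of dimension $D\ge1$, on which $\|\cdot\|_n$ is a norm. Let $r>0$ satisfy $r^2<\eta\sqrt{8D}\,\sigma^2/n$. For every level $\alpha$ test $\Phi$, there is $f\in V$ with $\|f\|_n=r$ and $\mathbb P_f(\Phi=0)\ge\delta$.*

*Proof:* Take an orthonormal basis $u_1,\dots,u_D$ of the subspace $\{\bar f,\ f\in V\}$ of $\mathbb R^n$. For $t\in\mathbb R^D$, put $m_t=\sum_lt_lu_l$ and define $f_t\in V$ by $\bar f_t=\sigma m_t$, so that $\|f_t\|_n^2=\sigma^2|t|^2/n$. The power at $f_t$ is

$$P(t)=(2\pi)^{-n/2}\int_{\mathbb R^n}\Phi(\sigma y)\,e^{-|y-m_t|^2/2}\,dy.$$

Since $\Phi$ is bounded, $P$ is smooth and may be differentiated under the integral sign. Applying $\partial^2/\partial t_l^2$ multiplies the integrand by $\langle y-m_t,u_l\rangle^2-1$. The variable $Q=\sum_l\langle\varepsilon,u_l\rangle^2$ has the $\chi^2_D$ law, with mean $D$ and variance $2D$. Hence, for every $t$,

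$$\Delta P(t)=\mathbb E_{f_t}\big[\Phi\,(Q-D)\big]=\mathbb E_{f_t}\big[(\Phi-\tfrac12)(Q-D)\big]\le\tfrac12\,\mathbb E|Q-D|\le\sqrt{D/2}.$$

Set $\lambda=nr^2/\sigma^2$ and $h(t)=P(t)-\eta|t|^2/\lambda$. As $\lambda<\eta\sqrt{8D}$,

$$\Delta h\le\sqrt{D/2}-2D\eta/\lambda<0,$$

so $h$ has no local minimum. Its minimum over the ball $\{|t|^2\le\lambda\}$ is therefore attained at a point $t$ of the boundary. At this point, $\|f_t\|_n=r$ and

$$P(t)-\eta=h(t)\le h(0)=P(0)\le\alpha,$$

that is, $P(t)\le1-\delta$. ∎

- **Trigonometric polynomials on the design**

**Lemma 2.** *For $1\le D\le k$ and $f\in V_D$,*

$$\|f^{(s)}\|_{2,k/n}\le\left(\frac{\pi Dn}k\right)^s\|f\|_{2,k/n}\qquad\text{and}\qquad\|f\|_{2,k/n}^2\le2\|f\|_n^2.$$

*Proof:* Write $f=\sum_{l\le D}b_l\varphi_l$. Then $\|f\|^2_{2,k/n}=\sum_lb_l^2$ and $\|f^{(s)}\|_{2,k/n}^2=\sum_l(2\pi\lfloor l/2\rfloor n/k)^{2s}b_l^2$, which gives the first inequality.

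For $g$ with period $k/n$, put $N^2(g)=k^{-1}\sum_{j=1}^kg^2(j/n)$. Each residue modulo $k$ occurs in $\{1,\dots,n\}$ at least $\lfloor n/k\rfloor\ge n/(2k)$ times and at most $\lceil n/k\rceil\le2n/k$ times, so

$$\tfrac12N^2(g)\le\|g\|_n^2\le2N^2(g). \tag{4}$$

Since $\sum_{j=1}^ke^{2i\pi pj/k}=0$ for $0<|p|<k$, a trigonometric polynomial with period $k/n$ and degree less than $k$ has the same mean over $\{1/n,\dots,k/n\}$ as over a period. This applies to all products $\varphi_l\varphi_{l'}$ with $l,l'\le k$, except $\varphi_k^2$ for even $k$, which equals $2$ on the design. Thus $\varphi_1,\dots,\varphi_k$ are orthogonal for $N$, with $N(\varphi_l)\ge1$. It follows that $\sum_lb_l^2\le N^2(f)\le2\|f\|_n^2$. ∎

- **Conclusion**

Let $\Phi$ be a level $\alpha$ test, let $r=\rho_k(s,R)$, and let $D$ attain the maximum in the definition of $\rho_k(s,R)$. By Lemma 2, $\|\cdot\|_n$ is a norm on $V_D$. Since $r^2\le\eta\sqrt D\sigma^2/n$, Lemma 1 provides $f\in V_D$ with $\|f\|_n=r$ and $\mathbb P_f(\Phi=0)\ge\delta$. By Lemma 2 again,

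$$\|f^{(s)}\|_{2,k/n}^2\le2\left(\frac{\pi Dn}k\right)^{2s}r^2\le R^2.$$

Hence $f\in\mathcal S_k(s,R)$, and Theorem 1 is proved. ∎

**Comments:**
Avoiding the mixture costs nothing in the constant. The second moment method, as in Baraud (2002), bounds the second kind error on the sphere from below by $\delta$ when $nr^2/\sigma^2\le\sqrt{2D\log(1+4\eta^2)}$. Lemma 1 covers this range, because $\log(1+4\eta^2)<4\eta^2$.

### 3.2 Proof of Proposition 1

We follow the usual analysis of a projection test by Chebyshev's inequality. The bias is controlled by the following lemma, whose proof closes the section.

**Lemma 3.** *For $f\in\mathcal S_k(s,R)$ and $1\le D\le k$,*

$$\min_{g\in V_D}\|f-g\|_n^2\le R^2D^{-2s}\left(\frac kn\right)^{2s},$$

*and this minimum is zero when $D=k$.*

Let $D=\lceil d\rceil\le k$. By Lemma 2, $\Pi_D$ has rank $D$. Under $\mathbb P_f$, the statistic $T=|\Pi_DY|^2/\sigma^2$ is therefore a noncentral $\chi^2_D$ variable with parameter $\lambda=|\Pi_D\bar f|^2/\sigma^2$. Its mean is $D+\lambda$ and its variance is $2D+4\lambda$. Taking $f=0$ shows that $\Phi^*$ has level $\alpha$ and, by Chebyshev's inequality, that its threshold is at most $D+\sqrt{2D/\alpha}$.

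Now let $f$ be as in the statement. Either $D=k$ or $D\ge d_0$. In both cases, Lemma 3 and (2) give $|\bar f-\Pi_D\bar f|^2\le\sqrt D\sigma^2$. Since $D\le2d$, we also have $|\bar f|^2\ge(K+1)\sqrt D\sigma^2$. By Pythagoras' theorem, $\lambda\ge K\sqrt D$, so the threshold is at most $D+\lambda/2$. A second application of Chebyshev's inequality yields

$$\mathbb P_f(\Phi^*=0)\le\mathbb P_f\left(T\le D+\frac\lambda2\right)\le\frac{4(2D+4\lambda)}{\lambda^2}\le\frac8{K^2}+\frac{16}K\le\frac{24}K.\qquad∎$$

*Proof of Lemma 3:* Let $\nabla g(x)=g(x+1/n)-g(x)$. If $g$ is $\mathcal C^1$ with period $k/n$, the Cauchy–Schwarz inequality gives

$$(\nabla g(x))^2\le\frac1n\int_x^{x+1/n}g'(v)^2\,dv.$$

Averaging over $x\in\{1/n,\dots,k/n\}$, or over a period, shows that both $N(\nabla g)$ and $\|\nabla g\|_{2,k/n}$ are at most $\|g'\|_{2,k/n}/n$. Since $\nabla$ commutes with differentiation, we may use the first bound once and the second $s-1$ times to get

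$$N(\nabla^sf)\le Rn^{-s}. \tag{5}$$

By the proof of Lemma 2, the sampled functions $\varphi_1,\dots,\varphi_k$ form an orthogonal basis of the $k$-periodic sequences. We can thus write $f(j/n)=\sum_{l\le k}b_l\varphi_l(j/n)$ for all $j\in\mathbb Z$, which settles the case $D=k$.

On these sequences, $\nabla$ commutes with its adjoint $\nabla^*$, and $\nabla^*\nabla g=2g-g(\cdot+1/n)-g(\cdot-1/n)$. This operator multiplies $\varphi_l$ by $\omega_l^2$, where $\omega_l=2\sin(\pi\lfloor l/2\rfloor/k)$. For $D<l\le k$, we have $D/2\le\lfloor l/2\rfloor\le k/2$, so the inequality $\sin v\ge2v/\pi$ on $[0,\pi/2]$ gives $\omega_l\ge2D/k$. With $g=\sum_{l\le D}b_l\varphi_l$, it follows that

$$N^2(\nabla^sf)=\sum_{l\le k}\omega_l^{2s}b_l^2N^2(\varphi_l)\ge\left(\frac{2D}k\right)^{2s}N^2(f-g).$$

Together with (4) and (5), this gives $\|f-g\|_n^2\le2\cdot4^{-s}R^2D^{-2s}(k/n)^{2s}$, and the lemma follows. ∎
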